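# Inverse Ackermann Rates of Convergence in Simple Contingent Learning Models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper determines when the simple contingent Estes model of learning is ergodic, and how slowly an ergodic model can approach its asymptote. In this model [2, 5] a subject chooses among $r$ responses. After response $j$ the experimenter reinforces response $k$ with probability $\pi_{jk}$, or gives no reinforcement with probability $\pi_{j0}$. Reinforcing $k$ moves the vector of response probabilities a fraction $\theta$ of the way toward the $k$-th vertex of the simplex, where $0<\theta<1$. The model is *ergodic* if the moments of the response probabilities have limits which are the same for every initial vector.

Lamperti and Suppes [7] proved ergodicity under the condition

$$\text{for some } k\neq0,\qquad \pi_{jk}>0\ \text{ for all } j. \tag{1.1}$$

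This is Case I of their Theorem 4.1, with lag zero. They extended the theory of chains of infinite order in order to admit trials without reinforcement, and they observed that these trials are what makes the asymptotes hard to compute.

We show that such trials can have a drastic effect when just one of the inequalities (1.1) fails. Let $r\ge3$ and take

$$\pi_{10}=1,\qquad \pi_{j,j-1}=1-\theta,\quad \pi_{jr}=\theta\qquad(2\le j\le r). \tag{1.2}$$

This model is ergodic, and response 1 has asymptotic probability one. But unless the subject starts with response 1 certain, the response $A_n$ on trial $n$ satisfies

$$\mathbb P(A_n\ne1)\sim\frac1{\kappa\,L_r(n)}$$

for an explicit constant $\kappa$ (Theorem 4.1). Here $L_3(n)=\log^*n$ is the number of times the binary logarithm must be applied to bring $n$ down to 1, $L_4(n)$ is the number of times $\log^*$ must be applied, and so on through the inverse Ackermann hierarchy. If $\pi_{1r}$ is made positive, however small, the convergence becomes geometric.

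The example is extremal. Theorem 5.1 replaces (1.1) by a necessary and sufficient condition for ergodicity, with all critical cases included. Theorem 5.2 shows that every ergodic simple contingent Estes model with $r\ge3$ responses converges at rate $O(1/L_r(n))$. Thus $1/L_r(n)$ is exactly the worst order of convergence with $r$ responses. All of these results concern lag zero and a single learning rate $\theta$.

The closest later work is Norman's theory of distance diminishing models [10], which subsumes most earlier convergence theorems of the kind begun by Karlin [6]. It covers our models when every response has some chance of being followed by a reinforcement, and that part of Theorem 5.1 is not new. It does not apply when some $\pi_{j0}=1$, because no contraction can then occur from the $j$-th vertex. The theorem of Barnsley, Demko, Elton and Geronimo [1] on place-dependent iteration also does not apply, since it needs probabilities bounded away from zero. The case in which exactly one $\pi_{j0}$ equals 1 is our main subject.

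Very slow growth is familiar elsewhere. The inverse Ackermann function occurs in Tarjan's analysis of set union [11], and nested loops produce Ackermann growth in Petri nets [9]. The function $\log^*$ appears in the study of random recurrences [8]. Chazelle [3] has constructed Markov influence systems, with discontinuous transition rules, whose mixing time is a tower of twos. We know of no earlier appearance of this hierarchy in a learning model. The reciprocal of a truncated mean waiting time, which governs Theorem 4.1, is the form known from renewal theory with infinite mean [4]. Our waiting times are dependent, and we argue directly.

Section 2 treats the auxiliary chains in which the hierarchy arises. Section 3 defines the learning models. The example is analyzed in Section 4 and the general theorems are proved in Section 5.

## 2. Descending Chains.

Write $F^{(x)}$ for the $x$-fold iterate of a function $F$. For integers $x\ge0$ and $d\ge2$ put

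$$F_2(x)=2^x,\qquad F_{d+1}(x)=F_d^{(x)}(1),\qquad L_d(n)=\min\{x:F_d(x)\ge n\}.$$

The functions $F_d$ are increasing and $F_{d+1}\ge F_d$. Hence $L_{d+1}\le L_d$, and each $L_d$ tends to infinity. From $F_r(x+1)=F_{r-1}(F_r(x))$ we get

$$L_r(n)\le1+L_r(L_d(n))\qquad(2\le d<r). \tag{2.1}$$

Two applications with $d=2$ give

$$L_r(n)-2\le L_r(m)\le L_r(n)\qquad\text{if } r\ge3 \text{ and } L_2(L_2(n))\le m\le n. \tag{2.2}$$

Fix $0<\theta<1$ and set $\rho=1-\theta$. For a probability vector $p$ on a finite set of responses, $p(U)$ denotes the mass of the set $U$. The unit mass at $k$ is $e_k$.

A *step chain* is specified by weights $w_j\in[0,1]$ and, for each $j$ with $w_j>0$, a probability vector $q_j=(q_{jk})$. Its states are the probability vectors $p$ for which

$$s(p)=\sum_j w_jp(j)>0 .$$

At a step from $p$, response $j$ *fires* with probability $w_jp(j)/s(p)$. A response $k$ is then *reinforced* with probability $q_{jk}$, and the new state is $\rho p+\theta e_k$. The state after $t$ steps is $X_t$.

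Two facts will be used constantly. A response $k$ which has just been reinforced fires at the next step with probability at least $w_k\theta$. The ratio of two coordinates stays fixed as long as neither is reinforced.

A step chain on $1,\dots,d$ is *descending, of height $d$*, if $w_1=0$, the other weights are positive, and $q_{jk}=0$ for $k\ge j$. It is the *ladder* if moreover $w_j=q_{j,j-1}=1$ for $j\ge2$. In a descending chain $X_t(d)=\rho^tX_0(d)$. An *$i$-step* is a step at which a response $\ge i$ fires, and $M_t$ is the number of $d$-steps among the first $t$ steps. The next two lemmas estimate $M_t$.

**Lemma 2.1.** *Given $d\ge2$ and $a,\eta>0$, there is an $x_0$ such that every descending chain of height $d$ with $X_0(d)\ge a$ and $w_d\ge a$ satisfies*

$$\mathbb P\big(M_t\ge L_d(t)-x_0\text{ for all }t\ge1\big)\ge1-\eta .$$

*Proof.* If $d=2$ then $M_t=t$, so let $d\ge3$. Let $\sigma_i(t)$ be the first $i$-step after step $t$, and fix $3\le i\le d$. No response $\ge i-1$ is reinforced strictly between $t$ and $\sigma_i(t)$. Hence, until an $i$-step occurs, each $(i-1)$-step after $t$ has conditional probability at least $w_dX_t(d)\ge a^2\rho^t$ of being an $i$-step.

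Choose an integer $b\ge2/\rho$. The probability that as many as $b^t$ of the $(i-1)$-steps fall strictly between $t$ and $\sigma_i(t)$ is at most $\exp(-a^22^t)$. Choose $h\ge1$ so that, with probability at least $1-\eta$, this happens for no $i$ and no $t\ge h$. On that event, induction on $i$ gives $\sigma_i(t)\le g_i(t)$ for $t\ge h$, where the increasing functions $g_i$ are defined by

$$g_2(t)=t+1,\qquad g_{i+1}(t)=g_i^{(b^t)}(t).$$

Take an integer $\ell\ge1$ with $2\ell b\le2^\ell$ and put $\phi(t)=2^{\ell t}$. Then $\ell(t+b^t)\le\phi(t)\le F_i(\ell t)$ for $t\ge1$ and $i\ge2$. We claim that

$$\phi(g_i(t))\le F_{i-1}(\phi(t))\qquad(i\ge3,\ t\ge1).$$

For $i=3$ this holds because $g_3(t)=t+b^t$. If it holds for $i$, then

$$\phi(g_{i+1}(t))\le F_{i-1}^{(b^t)}(F_i(\ell t))=F_i(b^t+\ell t)\le F_i(\phi(t)),$$

which proves the claim.

On our event the $x$-th $d$-step therefore occurs no later than

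$$g_d^{(x)}(h)\le F_{d-1}^{(x)}(\phi(h))\le F_d(x+\ell h).$$

We may take $x_0=\ell h+1$. ∎

**Lemma 2.2.** *For the ladder of height $d\ge3$ we have $\mathbb EM_t\le L_d(t)+C$, where $C$ depends only on $d$ and $\theta$.*

*Proof.* Choose an integer $h$ with $\rho^h\le1/4$. We prove the following assertion for $3\le i\le d$ and all integers $u\ge1$.

$(S_i)$ If $X_0(i-1)\ge\theta$ and $X_0(\{i,\dots,d\})\le4^{-u}$, then the probability of an $i$-step before step $hF_{i-1}(u)$ is at most $C_i2^{-u}$.

Under the hypothesis of $(S_3)$, each step up to the first 3-step has conditional probability at most $4^{-u}/\theta$ of being a 3-step. So $(S_3)$ holds with $C_3=h/\theta$.

Assume $(S_i)$. Start from any state, let $t_1<t_2<\cdots$ be the $i$-steps, and put $u_l=F_{i-1}^{(l)}(u)\ge u+l$. Then for every $l\ge0$,

$$\mathbb P\big(i\text{ itself fires at }t_1,\dots,t_{hu+l},\text{ and }t_{hu+l}<hu_l\big)\le2C_i2^{-u}. \tag{2.3}$$

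To see this, note that $t_{hu}\ge hu_0$. If $i$ itself fires at $t_1,\dots,t_k$, then no response $\ge i$ has yet been reinforced, so that $X_{t_k}(i-1)\ge\theta$ and $X_{t_k}(\{i,\dots,d\})\le\rho^{t_k}$. By $(S_i)$, the inequality $t_{hu+l}\ge hu_l$ thus passes from $l$ to $l+1$ except with probability at most $C_i2^{-u_l}$. Summing these probabilities gives (2.3).

Now suppose the hypothesis of $(S_{i+1})$ holds. The probability that one of the first $(h+1)u$ of the $i$-steps is an $(i+1)$-step is at most $(h+1)u4^{-u}/\theta$. Since $u_u\ge F_i(u)$, inequality (2.3) with $l=u$ yields $(S_{i+1})$.

Finally use (2.3) with $i=d$ and $l=L_d(t)$, so that $u_l\ge F_d(l)\ge t$. We obtain

$$\mathbb P(M_t>L_d(t)+hu)\le2C_d2^{-u},$$

and the lemma follows by summing over $u$. ∎

**Lemma 2.3.** *For the ladder of height $d\ge3$ with $X_0(d)\ge\theta$,*

$$\mathbb E\,s(X_t)^{-2}\le C\rho^{-2t}(t+1)^{-2},$$

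*where $C$ depends only on $\theta$.*

*Proof.* Let $\sigma$ be the last 3-step among the first $t$ steps, or 0 if there is none. Then $s(X_\sigma)\ge\theta$, and so $s(X_t)\ge\theta\rho^{t-\sigma}$. Since $X_i(d)\ge\theta\rho^i$, and ratios among the responses $\ge2$ stay fixed until the next 3-step,

$$\mathbb P(\sigma=i)\le(1-\theta\rho^i)^{t-i}.$$

For $t\ge1$ we separate the terms with $i>t/2$ and find

$$\mathbb E\rho^{2\sigma}\le\rho^t+t^{-2}\sum_{i\ge0}(t\rho^i)^2e^{-\theta t\rho^i/2}.$$

The last sum is bounded uniformly in $t$, because the numbers $t\rho^i$ form a geometric progression. ∎

## 3. Definition of Simple Contingent Models.

On trial $n$ the subject makes a response $A_n\in\{1,\dots,r\}$, where $r\ge2$. Its conditional distribution given the earlier trials is $p_n$. The event $E_n\in\{0,1,\dots,r\}$ which follows equals $k$ with probability $\pi_{jk}$ when $A_n=j$, whatever the earlier history. Then

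$$p_{n+1}=\begin{cases}\rho p_n+\theta e_k&\text{if }E_n=k\ne0,\\ p_n&\text{if }E_n=0.\end{cases} \tag{3.1}$$

We call this a *simple contingent model*. As in [7], its moments are $\alpha_{j,n}^\nu=\mathbb E\,p_n(j)^\nu$ for positive integers $\nu$.

**Definition.** The model is *ergodic* if all the limits $\alpha_j^\nu=\lim_n\alpha_{j,n}^\nu$ exist and are independent of $p_1$, where $p_1$ ranges over the closed simplex.

Put $w_j=1-\pi_{j0}$. Response $j$ is *inert* if $w_j=0$ and *active* otherwise. For active $j$ let $q_{jk}=\pi_{jk}/w_j$, and let $w_*$ be the least positive weight. The *graph* of the model has an edge $j\to k$ when $k\ne0$ and $\pi_{jk}>0$. We say $k$ is *accessible* from $j$ if a walk of positive length leads from $j$ to $k$.

From now on $c$ and $C$ denote positive constants which may depend on the model, but never on the initial vector.

Call trial $n$ a *step* if $E_n\ne0$. This has conditional probability $s(p_n)$. If $s(p_1)>0$, the process observed at its steps is the step chain $X_t$ of Section 2, with $X_0=p_1$. Given the whole sequence of steps, the numbers $H_t$ of trials spent at $X_t$ are independent and geometric, with means $1/s(X_t)$. We write $N_n$ for the number of steps in the first $n$ trials.

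The following lemma will let us pass from averages over trials to single trials.

**Lemma 3.1.** *Suppose that 1 is the only inert response and is accessible from every other response. Then for every measurable $f$ with $|f|\le1$,*

$$|\mathbb Ef(p_{n+1})-\mathbb Ef(p_n)|\le Cn^{-1/6}.$$

*Proof.* We may assume $p_1\ne e_1$. Condition on the sequence of steps and put $\Sigma_t=H_0+\dots+H_{t-1}$. Let $k_0=\lceil n^{1/3}\rceil$, and let $k$ be the least positive integer such that $s(X_{k-1})\le n^{-1/3}$ or $k=k_0$. The conditional mean of $\Sigma_{k-1}$ is at most $n^{2/3}$. Hence $\Sigma_{k-1}<n$ except with probability at most $n^{-1/3}$.

For $y<0$ let $G(y)=X_{k-1}$. For $y\ge0$ let $G(y)=X_t$, where $t\ge k$ is the largest index with $\Sigma_t-\Sigma_k\le y$. The function $G$ is conditionally independent of $\Sigma_k$, and when $\Sigma_{k-1}<n$ we have

$$p_n=G(n-1-\Sigma_k),\qquad p_{n+1}=G(n-\Sigma_k).$$

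It remains to bound the total variation distance between the conditional laws of $\Sigma_k$ and $\Sigma_k+1$. A convolution of geometric laws is log-concave, hence unimodal, so this distance equals the largest atom of $\Sigma_k$.

If $s(X_{k-1})\le n^{-1/3}$, that atom is at most $n^{-1/3}$. Otherwise $k=k_0$. Let $Z$ be the number of the first $k_0-1$ steps which reinforce 1. After such a step $s\le\rho$, and the characteristic function of the corresponding $H_t$ has squared modulus

$$\frac{s^2}{s^2+2(1-s)(1-\cos y)}\le\frac1{1+2\theta(1-\cos y)}.$$

By Fourier inversion the largest atom is at most $C(Z+1)^{-1/2}$.

Now remove the conditioning. From any state, 1 is reinforced within $r$ steps with probability at least $c$. So $Z$ stochastically dominates a binomial variable with parameters $\lfloor(k_0-1)/r\rfloor$ and $c$. It follows that $\mathbb E(Z+1)^{-1/2}\le Ck_0^{-1/2}$. ∎

## 4. A Slowly Converging Model.

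Let $\xi_0,\xi_1,\dots$ be independent, each equal to 1 with probability $\theta$ and to 0 otherwise. Put

$$Y=\theta\sum_{i\ge0}\rho^i\xi_i,\qquad \kappa=\mathbb E\,\frac{\theta}{\theta+\rho Y}.$$

Note that $\theta<\kappa<1$.

**Theorem 4.1.** *For $r\ge3$ and $0<\theta<1$, the model with schedule (1.2) is ergodic, and for every $p_1\ne e_1$,*

$$\lim_{n\to\infty}L_r(n)\,\mathbb P(A_n\ne1)=1/\kappa .$$

In this model $s(p)=1-p(1)$. Call a reinforcement of $r$ a *reset*. Each step is a reset with probability $\theta$, whatever the past, and between resets the steps are those of the ladder. The schedule is chosen so that avoiding a reset costs a factor $\rho$ in probability, which is exactly the factor by which $p(r)$ shrinks.

Let $R(p,k)$ be the probability that there is no reset in the first $k$ trials when $p_1=p$.

**Lemma 4.1.** *Uniformly over all $p$ with $p(r)\ge\theta$,*

$$p(r)\sum_{k=0}^{n-1}R(p,k)=(1+o(1))L_r(n), \tag{4.1}$$

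$$R(p,k)\le\frac C{k\log k}\qquad(k\ge2). \tag{4.2}$$

*Proof.* Let $\tilde{\mathbb E}$ refer to the model with $\pi_{10}=1$ and $\pi_{j,j-1}=1$ for $j\ge2$, whose step chain is the ladder of height $r$. A history with $t$ steps and no reset has $\rho^t$ times the probability that it has in that model. Therefore

$$p(r)R(p,k)=\tilde{\mathbb E}\,[p(r)\rho^{N_k}]=\tilde{\mathbb E}\,p_{k+1}(r).$$

The left side of (4.1) is thus $\tilde{\mathbb E}M_{N_n}$, the expected number of occurrences of response $r$ in $n$ trials of that model. Since $N_n\le n$, Lemma 2.2 gives the upper bound.

For the lower bound let $m=\lfloor\frac12\log_{1/\rho}n\rfloor$. As $s(X_t)\ge\theta\rho^t$, the first $m$ steps take $O(\sqrt n)$ trials on average. Hence $N_n\ge m$ with probability tending to one, uniformly in $p$. Lemma 2.1 and (2.2) complete the proof of (4.1).

Return to the model (1.2), and let step $J$ be the first reset. Then $\mathbb P(J>t)=\rho^t$, and given $J>t$ the first $t$ steps are those of the ladder. A geometric variable of mean $1/s$ has second moment at most $2/s^2$. So Lemma 2.3 gives

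$$\mathbb E[H_t^2;\,J>t]\le C\rho^{-t}(t+1)^{-2}.$$

By Minkowski's inequality, for any $m\ge1$ the sum $\sum_{t<m}H_t1_{\{J>t\}}$ has second moment at most $C\rho^{-m}m^{-2}$. When $J\le m$, this sum is the number of the trial on which the first reset occurs. Hence

$$R(p,k)\le\rho^m+Ck^{-2}\rho^{-m}m^{-2}.$$

Taking the least $m$ with $\rho^m\le1/(k\log k)$ proves (4.2). ∎

*Proof of Theorem 4.1.* Put $u_n=\mathbb Es(p_n)=\mathbb P(A_n\ne1)$ and

$$h_k(p)=\theta s(p)\,R(\rho p+\theta e_r,\,k).$$

Then $\mathbb Eh_k(p_{n-k})$ is the probability that the last reset in the first $n$ trials occurs on trial $n-k$. Since $p_1\ne e_1$, there are infinitely many steps, and a reset occurs almost surely. Thus

$$\sum_{k=0}^{n-1}\mathbb Eh_k(p_{n-k})\to1. \tag{4.3}$$

Let $K=\lfloor n^{1/13}\rfloor$. By Lemma 3.1, replacing $p_{n-k}$ by $p_n$ in the terms with $k<K$ changes their sum by $O(K^2n^{-1/6})=o(1)$. By (4.1) and (2.2), the sum of these terms is therefore

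$$(1+o(1))\,L_r(n)\,\mathbb E\,\frac{\theta s(p_n)}{\theta+\rho p_n(r)}+o(1). \tag{4.4}$$

This sum is at most 1, so $u_n=O(1/L_r(n))$. In particular $p_n\to e_1$ in probability. The same is trivially true when $p_1=e_1$, and so the model is ergodic.

By (4.2), the remaining terms of (4.3) total at most

$$C\sup_{i\ge n/2}u_i\sum_{K\le k\le n/2}\frac1{k\log k}+C\sum_{n/2<k<n}\frac1{k\log k}.$$

The first sum is bounded, while the supremum and the second sum tend to zero. Hence (4.4) tends to 1.

Define measures $\mu_n$ on $[0,1]$ by

$$\mu_n(f)=L_r(n)\,\mathbb E[s(p_n)f(p_n(r))].$$

Their total masses $L_r(n)u_n$ are bounded. Let $Bf(x)=\rho f(\rho x)+\theta f(\rho x+\theta)$. For continuous $f$, Lemma 3.1 gives

$$\mu_n(Bf-f)=L_r(n)\big[\mathbb Ef(p_{n+1}(r))-\mathbb Ef(p_n(r))\big]\to0 .$$

Every weak limit point $\mu$ of $(\mu_n)$ is therefore invariant under $B$. Since $B^tf\to\mathbb Ef(Y)$ uniformly, $\mu$ is a multiple of the law of $Y$. Since (4.4) tends to 1, the function $\theta/(\theta+\rho x)$ has $\mu$-integral 1. The total mass of $\mu$ is thus $1/\kappa$, and so $L_r(n)u_n\to1/\kappa$. ∎

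**Corollary.** *In the model of Theorem 4.1, with $p_1\ne e_1$, for all sufficiently large $x$ we have $\mathbb P(A_n\ne1)>1/x$ on every trial $n\le F_r(x)$.*

*Proof.* Every $u_n$ is positive, and $u_n>1/L_r(n)$ for large $n$ because $\kappa<1$. ∎

With three responses, the number of trials needed for accuracy $1/x$ thus eventually exceeds a tower of $x$ twos. Every primitive recursive function is eventually dominated by some $F_r$. So no primitive recursive function of $x$ bounds this number for all ergodic simple contingent models, even up to a factor depending on the model.

## 5. Asymptotic Theorems for Simple Contingent Models.

A set $V$ of responses is *closed* if $q_j(V)=1$ for every active $j\in V$.

**Definition.** A nonempty set $U$ of active responses is *self-sustaining* if there is a closed set $V\supseteq U$ such that

$$q_j(U)>\theta\ \text{ for } j\in U,\qquad q_j(U)\ge\theta\ \text{ for active } j\in V\setminus U .$$

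**Theorem 5.1.** *Consider a simple contingent model with $0<\theta<1$.*

*(a) If no response is inert, the model is ergodic if and only if some response is accessible from every response. The convergence is then geometric.*

*(b) If exactly one response is inert, the model is ergodic if and only if there is no self-sustaining set.*

*(c) If two or more responses are inert, the model is not ergodic.*

**Theorem 5.2.** *For every ergodic simple contingent model with $0<\theta<1$ and $r\ge3$ responses there is a constant $C$ such that, for all $p_1$, $j$, $\nu$ and $n\ge2$,*

$$|\alpha^\nu_{j,n}-\alpha^\nu_j|\le C\nu/L_r(n).$$

The two theorems are proved together. We begin with the easier parts of Theorem 5.1. Part (c) holds because $e_j$ is a fixed state whenever $j$ is inert.

*Proof of (a).* This is a case of Norman's theorem [10], and we include a short argument. If no response is accessible from all, there are two disjoint nonempty closed sets. A process started in either one stays there, so the model is not ergodic.

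Suppose $k$ is accessible from all responses. Choose $m$ with $\rho^{m-r}\le\theta w_*/2$. From any state, the process may follow a walk of length at most $r$ from its most probable response to $k$, and then repeat the last edge until $m$ trials have passed. This has probability at least $c$ and leaves $p(k)\ge1-\theta w_*/2$. So with probability at least $c^2$, two independent copies are within total variation distance $\theta w_*/2$ after $m$ trials.

If they are, couple their responses maximally, and use the same reinforcing event whenever the responses agree. The expected distance after $i$ further trials, on the event that all these trials agree, is at most $\frac12\theta w_*(1-\theta w_*)^i$. This also bounds the probability that the first disagreement comes on the next trial. With probability at least $1/2$ there is therefore no disagreement.

Start a new attempt after a failure of either kind. Each attempt succeeds with probability at least $c^2/2$, and its probability of failing after more than $i$ trials decays geometrically in $i$. The expected distance between the copies therefore decays geometrically, uniformly in their initial states. Comparing $p_n$ with $p_{n+i}$ in this way shows that the moments converge to limits independent of $p_1$, with error at most $C\nu e^{-cn}$. ∎

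This also proves Theorem 5.2 when no response is inert. For the rest of the section, 1 is the only inert response and $S=\{2,\dots,r\}$. Since $e_1$ is fixed, ergodicity means that $\mathbb Es(p_n)\to0$ for every $p_1$.

*Proof of necessity in (b).* Let $U$ be self-sustaining, with closed set $V$, and take $p_1(U)=1$. Then $p_n(V)=1$ and $p_n(U)\ge\rho^{n-1}$. Given $p_n=p$, the expected increase of $1/p(U)$ in one trial is

$$\sum_{j\in V\cap S}w_jp(j)\left[\frac{\theta-q_j(U)}{\rho\,p(U)}+\frac{q_j(U)}{\rho\,p(U)+\theta}\right]\le-c+\frac{s(p)}\theta,$$

where $c=\min_{j\in U}w_j(q_j(U)-\theta)/\rho>0$. Summing over $n$ trials gives $\sum_{i\le n}\mathbb Es(p_i)\ge\theta(cn-1)$. The model is not ergodic. ∎

*Assume from now on that there is no self-sustaining set.* Then 1 is accessible from every active $j$, since otherwise the responses accessible from $j$ would form a self-sustaining set. Thus Lemma 3.1 applies. The next lemma finds a descending structure inside the model.

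**Lemma 5.1.** *For every active $k$ there are distinct responses $j_1=1,j_2,\dots,j_d$, with $d\ge2$ and with $j_d$ equal to $k$ or accessible from $k$, such that the sets $D_i=\{j_1,\dots,j_i\}$ satisfy*

$$q_{j_i}(D_{i-1})\ge\rho\qquad(2\le i\le d), \tag{5.1}$$

*and at least one of the following holds.*

*(A) The inequality (5.1) is strict for $i=d$.*

*(B) The graph has a cycle which starts at $j_d$, visits zero or more members of $D_{d-1}$ in decreasing order of index, and returns to $j_d$.*

*Proof.* In the graph restricted to $S$, choose a strongly connected component $W$ which has no outgoing edge, and which contains $k$ or can be reached from it. Then $W\cup\{1\}$ is closed.

Begin with $D=\{1\}$. Suppose that $D\subseteq W\cup\{1\}$ has been listed so as to satisfy (5.1), and that $q_j(D)\le\rho$ for all active $j\in D$. Then $U=W\setminus D$ is nonempty, and $q_j(U)\ge\theta$ for $j\in W\cap D$. Since $U$ is not self-sustaining, some $j\in U$ has $q_j(U)\le\theta$, that is, $q_j(D)\ge\rho$. Append this $j$ to the list.

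The procedure stops at a set $D=D_d$ in which some active $j$ has $q_j(D)>\rho$. Because it did not stop at $D_{d-1}$, every edge inside $D_{d-1}$ leads to an earlier term. So if the graph on $D$ has a cycle, (B) holds.

If it has no cycle, list $D$ anew, with 1 first, so that all edges inside $D$ lead to earlier terms. Condition (5.1) still holds, since $q_j(D)\ge\rho$ for every active $j\in D$. Cutting off the list at a term with $q_j(D)>\rho$ gives (A). ∎

The mean number of trials spent at a state $p$ is $1/s(p)$. We now show that the steps can be grouped into blocks over which this quantity has a large average. Stopping times may use auxiliary coin tosses. Put

$$f_m(p)=\min\{1/s(p),\ \rho^{-2m}\}.$$

**Lemma 5.2.** *There is a $c>0$ such that, for all sufficiently large $m$, the step chain started at any $p\ne e_1$ has a stopping time $\tau$ with $1\le\tau\le3m$ and*

$$\mathbb E\sum_{t<\tau}f_m(X_t)\ge c\,L_r(m)\,\mathbb E\tau. \tag{5.2}$$

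*Proof.* Call the left side of (5.2) the *yield*. In parts (i) and (ii) we fix a list from Lemma 5.1. Let $U$ be the set of all responses outside $D_d$, and let $T=U\cup\{j_d\}$. A state $p$ is *prepared* if

$$p(j_d)\ge\theta,\qquad p(U)\le\varepsilon,$$

where $\varepsilon\le w_*\theta/2$ is a small constant chosen below. There are finitely many lists, so the constants can be taken the same for all of them.

(i) *Runs.* Start at a prepared $p$. As long as only members of $D_{d-1}$ are reinforced, ratios within $T$ stay fixed, and $T$ acts as a single response. Its weight lies in $[w_*,1]$. Its reinforcement law $\bar q$ is the mixture of the $q_j$, $j\in T$, with coefficients proportional to $w_jp(j)$. The coefficient of $q_{j_d}$ is at least $1-p(U)/(w_*\theta)\ge1/2$.

Put $\gamma=\min\{1,\bar q(D_{d-1})/\rho\}$. By (5.1),

$$1-\gamma\le p(U)/(w_*\theta). \tag{5.3}$$

Thus $\gamma=1$ if $U$ is empty. In case (A) we take $\varepsilon$ so small that $\gamma=1$ also.

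We now accept or reject steps at random. A step at which $j_i$ fires, with $i<d$, and a member of $D_{i-1}$ is reinforced is accepted with probability $\rho/q_{j_i}(D_{i-1})$. A step at which $T$ fires and a member of $D_{d-1}$ is reinforced is accepted with probability $\gamma\rho/\bar q(D_{d-1})$. All other steps are rejected.

Let $\tilde{\mathbb E}$ refer to the descending chain on $j_1,\dots,j_{d-1},T$ obtained by keeping the weights and conditioning each reinforcement law on the earlier terms. Its path determines the full vector $X_t$. Multiplying transition probabilities, we have for $g\ge0$

$$\mathbb E[g(X_t);\text{ the first $t$ steps are accepted}]=\rho^t\,\tilde{\mathbb E}[\gamma^{M_t}g(X_t)]. \tag{5.4}$$

Lemma 2.1 applies to this descending chain with $a=\min\{\theta,w_*\}$.

A *run* ends at the first rejected step or at step $m$, whichever comes first. Its mean length is at most $1/\theta$. During a run $s(X_t)\ge w_*\theta\rho^m$, so $f_m=1/s$ there when $m$ is large. In the descending chain, $T$ fires at step $t+1$ with conditional probability at most $\rho^t/s(X_t)$. By (5.4), the yield of a run is therefore

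$$\sum_{t<m}\tilde{\mathbb E}\,\frac{\gamma^{M_t}\rho^t}{s(X_t)}\ \ge\ \tilde{\mathbb E}\sum_{i<M_m}\gamma^i\ \ge\ c\min\Big\{L_d(m),\frac1{1-\gamma}\Big\}. \tag{5.5}$$

The last inequality uses Lemma 2.1 and the bound $\sum_{i<x}\gamma^i\ge\frac12\min\{x,1/(1-\gamma)\}$, with $1/0=\infty$.

In case (A), and also when $U$ is empty, a run thus has bounded mean length and yield at least $cL_d(m)\ge cL_r(m)$.

(ii) *Rounds.* Suppose that (B) holds and $U$ is nonempty, so that $d<r$. We use the cycle to reduce $p(U)$ before making a run.

From a prepared state, let $\sigma$ be the first step which reinforces a member of $T$. A *round* lasts $\min\{\sigma,m_0\}$ steps, where $m_0$ is a constant. It *succeeds* if $\sigma\le m_0$ and step $\sigma$ reinforces $j_d$. A successful round ends at a prepared state and multiplies $p(U)$ by $\rho^\sigma$. We claim that $m_0$ and $\varepsilon$ can be chosen so that, from every prepared state,

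$$\mathbb E[\rho^{-\sigma};\text{ success}]\ge2. \tag{5.6}$$

Let $\beta(p)$ be the probability, in the original chain, that a step from $p$ reinforces $j_d$. By (5.4), the left side of (5.6) is at least

$$\gamma^{m_0}\sum_{t<m_0}\tilde{\mathbb E}\,\beta(X_t).$$

Let $l\le r$ be the length of the cycle in (B). Then

$$\tilde{\mathbb E}\,\beta(X_{t+l-1})\ge c\,\tilde{\mathbb E}(M_{t+1}-M_t),$$

with $c$ independent of $m_0$ and $\varepsilon$. For $l=1$ this holds because $j_d$ accounts for at least half of the firing probability of $T$. For $l\ge2$, given that $T$ fires at step $t+1$, the descending chain follows the first $l-1$ edges of the cycle with probability bounded below. After that $\beta$ is bounded below, by virtue of the last edge.

The left side of (5.6) is thus at least $c\gamma^{m_0}\tilde{\mathbb E}M_{m_0-r}$. By Lemma 2.1, choose $m_0$ so that $c\,\tilde{\mathbb E}M_{m_0-r}\ge4$. Then, by (5.3), choose $\varepsilon$ so that $\gamma^{m_0}\ge1/2$. This proves (5.6).

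Let $x$ be the largest integer with $\rho^{-xm_0}\le L_d(m)$. Perform $x$ rounds, stopping at the first failure. If all succeed, follow them by a run.

Let $\Sigma\le xm_0$ be the total length of the rounds. When the run begins, (5.3) gives $1-\gamma\le\rho^\Sigma$. By (5.5) and (5.6), the yield is at least

$$c\,\mathbb E[\rho^{-\Sigma};\text{ all rounds succeed}]\ge c\,2^x .$$

The mean length is at most $C(x+1)$. The ratio of these two bounds is large enough, because for large $m$

$$\frac{2^x}{x+1}\ge\frac{x+1}4\ge c\,\big(1+L_2(L_d(m))\big)\ge c\,L_r(m).$$

The last inequality follows from (2.1), since $d<r$.

(iii) *An arbitrary initial state.* Let $p\ne e_1$. Suppose first that a step from $p$ reinforces 1 with probability at least $\rho$. This probability does not change while only 1 is reinforced. Accept only such steps, thinning them so that each step is accepted with probability exactly $\rho$. Stop at the first rejection or at step $m$. After $t<m$ accepted steps, $f_m(X_t)\ge\rho^{-t}$. The yield is at least $m$ and the mean length is at most $1/\theta$, so (5.2) holds.

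Otherwise the first step uses some particular edge $j\to k$ between active responses with probability at least $\theta/r^2$. In particular $p(j)\ge c\,p(S)$. Take the list given by Lemma 5.1 for $k$, and extend this edge to a walk of length at most $r$ ending at $j_d$. The chain follows the walk with probability at least $c$.

Let $i\to j_d$ be the last edge of the walk. Just before this edge is used, the state satisfies

$$p(i)\ge c\,p(S\setminus\{j_d\}),$$

and reinforcing $j_d$ preserves this inequality. So, as long as $p(U)>\varepsilon$, the same edge is used again with probability at least $c\varepsilon$. Each repetition multiplies $p(U)$ by $\rho$.

We have described a path of bounded length, and of probability bounded below, which ends at a prepared state. Stop at the first deviation from this path. If there is none, continue as in (i) or (ii). This multiplies the lower bound on the yield by a positive constant and adds a constant to the bound on the mean length, so (5.2) holds. Finally $\tau\le C+xm_0+m\le3m$ for large $m$. ∎

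*Proof of sufficiency in Theorem 5.1(b), and of Theorem 5.2.* Let $p_1\ne e_1$. Divide the step chain into successive blocks by repeated use of Lemma 5.2, and let the blocks begin at $0=\tau_0<\tau_1<\cdots$.

Fix a number $K$ of trials. The event $\{\tau_i\le N_K\}$ is determined when block $i$ begins, so (5.2) may be applied conditionally on it. The blocks for which it occurs cover all $t<N_K$ and at most $3m$ further indices. Summing over $i$, we get

$$cL_r(m)\,\mathbb EN_K\le\mathbb E\sum_{t<N_K}f_m(X_t)+3m\rho^{-2m}.$$

Since trial $n$ is a step with conditional probability $s(p_n)$,

$$\mathbb E\sum_{t<N_K}f_m(X_t)=\sum_{n\le K}\mathbb E[s(p_n)f_m(p_n)]\le K .$$

With $m=\lfloor\frac14\log_{1/\rho}K\rfloor$ and $K$ large, it follows that

$$\frac1K\sum_{n\le K}\mathbb Es(p_n)=\frac{\mathbb EN_K}K\le\frac C{L_r(m)}.$$

This bound is uniform in $p_1$. By the Markov property it holds for the average over any $K$ consecutive trials.

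Apply it to the $K=\lfloor n^{1/12}\rfloor$ trials beginning with trial $n$. For large $n$ we have $m\ge L_2(L_2(n))$, and Lemma 3.1 gives

$$\mathbb Es(p_n)\le\frac C{L_r(L_2(L_2(n)))}+Cn^{-1/12}.$$

The right side tends to zero, so the model is ergodic. If $r\ge3$, it is at most $C/L_r(n)$ by (2.2). Finally $\alpha^\nu_j=e_1(j)$, and

$$|\alpha^\nu_{j,n}-\alpha_j^\nu|\le\nu\,\mathbb E(1-p_n(1))\le\nu\,\mathbb Es(p_n)/w_* .$$

This proves both theorems. ∎

The criterion also locates the example of Section 4. Replace (1.2) by $\pi_{10}=1$ and $\pi_{j,j-1}=1-\delta$, $\pi_{jr}=\delta$ for $j\ge2$. If $\delta>\theta$, the set $\{r\}$ is self-sustaining. If $\delta\le\theta$, the least member $j$ of any nonempty set $U$ of active responses has $q_j(U)\le\theta$, so no set is self-sustaining. These models are therefore ergodic exactly when $\delta\le\theta$, and the slowest rate allowed by Theorem 5.2 is attained at the threshold.
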